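# On the number of entries needed to stabilize generic and random systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is structurally stable exactly when *every* matrix can be made Hurwitz by retuning the entries that the graph designates. We ask what it takes to stabilize a *typical* matrix instead, with no bound on the size of the retuned entries. We show that a generic real $n\times n$ matrix can be given an arbitrarily fast decay rate by retuning $n/2+O(n/\log n)$ well-chosen entries, and that $n/2$ are necessary for this purpose. For a standard Gaussian matrix, mere stability requires with high probability a number of entries linear in $n$, even when their positions and values depend on the matrix. We then consider two Erdős–Rényi models. With high probability, $5n$ random edges and one loop suffice for a generic matrix. For Gaussian systems and $o(n)$ loops, the threshold is thus of order $n$ edges, whereas the threshold for structural stability is of order $n\log n$.

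## 1 Introduction

The designer of a large interconnected system can usually act on a few of its interactions and must accept the others. A basic question is how many interactions need to be adjustable for stability to be within reach, and whether it matters where they are.

Structural system theory studies this question when the entries that cannot be adjusted are zero. Graph conditions for such a structure to contain a Hurwitz matrix were given in [4], and the symmetric case was settled in [14]. Belabbas and Kirkoryan [6] deduced that a random symmetric structure with at least one loop, and with a positive fraction of loopless nodes, becomes stable at about $\frac12 n\log n$ edges. The obstacle below this threshold is an isolated node, which carries a zero eigenvalue. Recent work treats directed structures [5, 17], still with the fixed entries equal to zero.

The zero matrix is the hardest one to stabilize, since a structure that stabilizes it stabilizes every matrix. In May's model of a complex system [16], the interactions are instead random, and no node is isolated. Barabás, Michalska-Smith and Allesina [3] found that self-regulation stabilizes such systems only if a large fraction of the nodes have it. The circular law is also known to survive deterministic perturbations of rank $o(n)$ and moderate size [20]. These results do not cover perturbations tuned to the individual entries of the matrix. The distinction matters, because retuning a single row already assigns the whole spectrum of a generic matrix.

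For tuned perturbations, the known results point to $n$ parameters. Over the complex numbers, a linear space of perturbations assigns a generic spectrum to a generic matrix exactly when it has dimension at least $n$ and can change the trace [13]. A generic plant of order $n$ can be stabilized by static output feedback only if the gain has at least $n$ entries [8], and more than $n$ entries suffice [19, 21]. For an individual plant, the stabilization problem is NP-hard [1, 15].

In this paper, we determine the order of the number of entries needed, and its leading constant in the generic case. We prove three results.

1. A generic matrix can be stabilized at any prescribed rate by retuning $n/2+O(n/\log n)$ entries, whose positions depend on the matrix. Fewer than $n/2$ entries do not allow arbitrary rates (Theorem 3.1). The cost is thus half of the parameter count.
2. For a standard Gaussian matrix and any $\mu<1$, bringing all eigenvalues to the left of $\mu\sqrt n$ requires with high probability a linear number of entries (Theorem 4.1). No retuning of $o(n)$ entries improves May's threshold.
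3. With high probability, a random graph with $5n$ edges and one loop stabilizes a generic matrix at any rate. Together with the second result, this places the threshold for Gaussian systems with $o(n)$ loops at order $n$, in both models of [6] (Theorem 5.1).

The constants in the last two results are not sharp, and our constructions use very large gains.

**Notation.** We write $X_{IJ}$ for the submatrix of $X$ with rows $I$ and columns $J$, and $\alpha(X)$ for the largest real part of an eigenvalue of $X$. A scalar added to a matrix stands for a multiple of the identity. The volume of the parallelepiped spanned by a list of vectors is denoted by $\operatorname{vol}$. A property is *generic* if it holds outside a proper real algebraic subset. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries, and *with high probability* means with probability $1-o(1)$.

## 2 When does a structure stabilize a system?

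A **zero-pattern** is a subspace $Z\subseteq\mathbb R^{n\times n}$ in which some entries are free and the others vanish. An undirected graph $G$ with loops defines a pattern $Z_G$: an edge $\{i,j\}$ frees the entries $(i,j)$ and $(j,i)$, and a loop at $i$ frees $(i,i)$.

**Definition 2.1.** A pattern $Z$ **stabilizes** $A$ if $\alpha(A+K)<0$ for some $K\in Z$. It **rapidly stabilizes** $A$ if $\inf_{K\in Z}\alpha(A+K)=-\infty$. We denote by $h(A)$ and $h_\infty(A)$ the least dimensions of patterns with these two properties.

A pattern is stable in the sense of [4, 6] when it stabilizes $0$. If $K\in Z$ is Hurwitz, then $\alpha(A+tK)\to-\infty$ for every $A$. Hence a pattern is stable if and only if it stabilizes every matrix, and it then does so rapidly. The diagonal pattern gives $h\le h_\infty\le n$, and $h(0)=n$ because Hurwitz matrices are invertible.

Our constructions rest on the following singular perturbation computation, which is of a standard kind in high-gain feedback.

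**Lemma 2.1.** *Let $X$ be a real square matrix with index set $I\sqcup J\sqcup R$, where $|I|=|J|=b$ and $H=X_{JI}$ is invertible. Define the reduced matrix*
$$X'=X_{RR}-X_{RI}H^{-1}X_{JR}.$$
*Let $D\in\mathbb R^{I\times J}$ be invertible and let $\Lambda\in\mathbb R^{I\times I}$. Obtain $X_t$ from $X$ by subtracting $t^2D$ from the block $(I,J)$ and $t\Lambda$ from the block $(I,I)$. As $t\to\infty$, $2b$ eigenvalues of $X_t$ are $t(z+o(1))$, where $z$ runs over the zeros of $\det(z^2+z\Lambda+DH)$. The others converge to the eigenvalues of $X'$.*

*Proof.* In the coordinates $(x_I/t,\ x_J,\ x_R-X_{RI}H^{-1}x_J)$, the matrix $X_t$ becomes
$$\begin{pmatrix}tF+O(1)&O(1)\\O(1)&X'\end{pmatrix},\qquad F=\begin{pmatrix}-\Lambda&-D\\H&0\end{pmatrix}.$$
The matrix $F$ is invertible, with characteristic polynomial $\det(z^2+z\Lambda+DH)$. Dividing by $t$ gives the first claim. The second follows from $t^{-2b}\det(s-X_t)\to\det F\,\det(s-X')$. ∎

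Adding to $X$ a matrix supported on $R\times R$ adds the same matrix to $X'$. We can therefore iterate the lemma, choosing the gain of the last reduction first. We record two related facts.

- **(F1)** If $b=1$, $\Lambda=0$ and $DH=1$, the two large eigenvalues are complex conjugate. The trace does not depend on $t$, so their real part tends to $\frac12(\operatorname{tr}X-\operatorname{tr}X')$.
- **(F2)** Subtracting $t\to\infty$ from $X_{vv}$ sends one eigenvalue to $-\infty$. The others converge to those of $X$ with row and column $v$ deleted.

## 3 Stabilization of generic systems

### 3.1 Half an entry per state is sufficient

A large off-diagonal entry creates a fast oscillator, and so removes two eigenvalues. The difficulty is that each oscillator must be damped. We show that one diagonal entry can damp $b$ oscillators, provided they are selected among $2^b-1$ candidates. The use of graded gains goes back to Fisher and Fuller [10].

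**Lemma 3.1.** *Let $S$ be a real $b\times(2^b-1)$ matrix with no vanishing minor, with rows indexed by $0,\dots,b-1$. Then $b$ of its columns, suitably ordered, form a matrix $H$ such that*
$$\det(z^2+z\,e_0e_0^\top+DH)$$
*is a Hurwitz polynomial for some invertible diagonal $D$.*

*Proof.* We select columns $c_1,\dots,c_{b-1}$ from a pool that initially contains all columns. At step $j$, let $S^{(j)}$ be the Schur complement of $S$ with respect to rows $1,\dots,j-1$ and columns $c_1,\dots,c_{j-1}$. Give each column $c$ in the pool the slope
$$\sigma_j(c)=S^{(j)}_{jc}\big/S^{(j)}_{0c}.$$
These slopes are finite, nonzero and distinct, because no minor of $S$ vanishes.

Keep only the columns whose slope has the majority sign. Among them, let $c_j$ have the slope of largest modulus, and remove it from the pool. At least $2^{b-j}-1$ columns remain after step $j$, so some column $c_0$ survives all steps. Let $H$ have columns $c_0,c_1,\dots,c_{b-1}$.

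Write $[i,j]$ for the principal minor of $H$ on $\{i,\dots,j\}$, with empty minors equal to $1$. Consider the pivots
$$p_j=\frac{[1,j]}{[1,j-1]}\quad(j\ge1),\qquad p'_j=\frac{[0,j]}{[0,j-1]}\quad(j\ge0).$$
Computing both in $S^{(j)}$, we find
$$\frac{p'_j}{p_j}=1-\frac{\sigma_j(c_0)}{\sigma_j(c_j)}\in(0,1)\qquad(j\ge1).\tag{1}$$

Take $D=\operatorname{diag}(\varepsilon^j/p'_j)_{0\le j<b}$. Let $f(y)=\det(y+DH)$, and let $g(y)$ be the same determinant with row and column $0$ deleted. The polynomial in the statement is $f(z^2)+zg(z^2)$.

The coefficient of $y^{b-k}$ in $f$ is $\varepsilon^{k(k-1)/2}(1+O(\varepsilon))$. After the substitution $y=\varepsilon^ju$ and division by a power of $\varepsilon$, the polynomial $f$ tends to $u^{b-1-j}(u+1)$ as $\varepsilon\downarrow0$. Hence $f$ has the simple real zeros $-\varepsilon^j(1+o(1))$, for $0\le j<b$. In the same way, $g$ has the zeros $-\varepsilon^j(p_j/p'_j+o(1))$, for $1\le j<b$.

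By (1), for small $\varepsilon$ there is exactly one zero of $g$ between consecutive zeros of $f$. Both polynomials are monic and their zeros are negative. The Hermite–Biehler theorem [11] states that $f(z^2)+zg(z^2)$ is then Hurwitz. ∎

**Proposition 3.1.** *If no minor of $A$ vanishes, then $h_\infty(A)\le n/2+O(n/\log n)$, with an absolute implied constant.*

*Proof.* Let $X$ have order $k\ge4$ and no vanishing minor. Put $b=\lfloor\log_2k\rfloor-1$, so that $b+2^b-1\le k$. Choose a set $J$ of $b$ indices, and apply Lemma 3.1 to the rows $J$ and to $2^b-1$ columns outside $J$. Let $I$ be the set of selected columns. Lemma 2.1, with $\Lambda=e_0e_0^\top$, gives
$$h_\infty(X)\le b+1+h_\infty(X').$$
The matrix $X'$ has order $k-2b$. Up to sign, its minors are minors of $X$ divided by $\det H$, so none of them vanishes.

For large $n$, start from $A$ and repeat this step until the order falls below $\sqrt n$. Then use the remaining diagonal entries. Each step removes at least $\log_2n-4$ indices, so the number of entries used is at most $n/2+n/(\log_2n-4)+\sqrt n$. ∎

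### 3.2 Half an entry per state is necessary

We use elementary properties of the dimension of semialgebraic sets [7]. In particular, $\overline S\setminus S$ has smaller dimension than $S$.

**Lemma 3.2.** *Let $\Pi\in\mathbb R^{k\times k}$ have rank $\rho$. The real matrices $Y$ for which $\det(s\Pi-Y)$ does not depend on $s$ form a set of dimension at most $k^2-\rho$.*

*Proof.* We use induction on $\rho$, the case $\rho=0$ being trivial. If $\rho=k\ge1$, the set is empty. Let $1\le\rho<k$.

The coefficient of $s^\rho$ is a nonzero multiple of the determinant of the map $\ker\Pi\to\mathbb R^k/\operatorname{im}\Pi$ induced by $Y$. For $Y$ in our set, there is therefore a unit vector $v\in\ker\Pi$ with $z=Yv\in\operatorname{im}\Pi$. The vector $v$ has $k-\rho-1$ degrees of freedom. Given $(v,z)$, the matrix $Y$ lies in an affine space of dimension $k(k-1)$. The case $z=0$ thus contributes dimension at most $k^2-\rho-1$.

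If $z\ne0$, the determinant is a nonzero constant multiple of that of the induced pencil $\mathbb R^k/\mathbb Rv\to\mathbb R^k/\mathbb Rz$. The leading matrix of this pencil has rank $\rho-1$, and its constant matrix is a surjective affine function of $Y$. By induction, this case contributes dimension at most
$$(k-\rho-1)+\rho+k(k-1)-(\rho-1)=k^2-\rho.\qquad∎$$

**Proposition 3.2.** *If $Z$ is a pattern of dimension $d<n/2$, the matrices that it rapidly stabilizes lie in a proper algebraic subset of $\mathbb R^{n\times n}$.*

*Proof.* Identify $K\in Z$ with its graph $\{(x,Kx)\}$. Let $\overline Z$ be the closure of $Z$ in the Grassmannian of $n$-planes in $\mathbb R^{2n}$. For $V\in\overline Z$, let $\chi_V(s)$ be the determinant, in an orthonormal basis of $V$, of the map
$$V\to\mathbb R^n,\qquad(x,u)\mapsto(s-A)x-u.\tag{2}$$
It is defined up to sign. For $V=K\in Z$, it is a nonzero multiple of $\det(s-A-K)$.

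Suppose that $\alpha(A+K_t)\to-\infty$, and let $V$ be a limit point of the $K_t$. The zeros of $\chi_{K_t}$ leave every compact set. Hence $\chi_V$ has no zeros or vanishes identically, and in both cases it is constant.

Now fix $V$. Let $V_0=\{u:(0,u)\in V\}$ and $r=\dim V_0$. The projection $V_1$ of $V$ to the first factor has dimension $n-r$. The map (2) induces a pencil $s\Pi-Y$ from $V_1$ to $\mathbb R^n/V_0$, whose determinant is a nonzero multiple of $\chi_V$. Here $\Pi$ is the natural map, of rank at least $n-2r$, and $Y$ is a surjective affine function of $A$. By Lemma 3.2, the matrices $A$ for which $\chi_V$ is constant form a set of dimension at most $n^2-n+2r$.

It remains to count the planes $V$. View the free entries as edges of a bipartite graph between rows and columns. Suppose that its nontrivial components have $d_c$ edges, $a_c$ rows and $b_c$ columns, so that $a_c+b_c\le d_c+1$. The space $\overline Z$ is the product of the corresponding closures $\overline{Z_c}$, and $r$ is the sum of their contributions $r_c$.

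On $Z_c$, the dimension is $d_c$ and $r_c=0$. On $\overline{Z_c}\setminus Z_c$, the dimension is at most $d_c-1$, and $2r_c\le2\min(a_c,b_c)\le d_c+1$. Thus $\overline Z$ is a finite union of semialgebraic sets on each of which the dimension plus $2r$ is at most $2d$. The matrices $A$ in question therefore lie in a semialgebraic set of dimension at most $n^2-n+2d<n^2$. ∎

We summarize the two bounds.

**Theorem 3.1.** *For generic $A\in\mathbb R^{n\times n}$,*
$$\frac n2\le h_\infty(A)\le\frac n2+O\Big(\frac n{\log n}\Big).$$
*The least $d$ such that almost every matrix can be made Hurwitz by changing at most $d$ entries satisfies the same bounds.*

*Proof.* There are finitely many patterns, so the first claim follows from Propositions 3.1 and 3.2. The upper bound on $d$ follows from $h\le h_\infty$. For generic $A$, we have $h(A+t)\ge n/2$ for all large integers $t$. Countably many translates of $\{h\ge n/2\}$ thus cover almost every matrix, and this set has positive measure. ∎

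## 4 Stabilization of Gaussian systems

Theorem 3.1 leaves open whether a Gaussian matrix, whose eigenvalues fill a disc of radius $\sqrt n$, could be made barely stable with far fewer entries. We now rule this out. We show that stability forces many Taylor coefficients of the characteristic polynomial to be exponentially small. For a fixed $K$, this has probability $e^{-cn^2}$, which is small enough for a union bound over all sparse $K$.

Since $K$ is unbounded, we normalize. Put
$$\nu(K)=\det(1+K^\top K/n)^{1/2},\qquad P_K(s)=\frac{\det(s-A-K)}{\nu(K)},\qquad w(x)=\sqrt{n!}\,e^{x^2/2}.$$

**Lemma 4.1.** *For $0\le\mu<1$, there are $\kappa\in(0,\frac12)$ and a finite set $\Gamma\subset[\mu+\kappa,1-\kappa]$ with the following property. Let $P$ be a real polynomial of degree $n$ with all zeros in $\operatorname{Re}s<\mu\sqrt n$. Suppose that $|P(y\sqrt n)|\le e^{\kappa n}w(y\sqrt n)$ for all $y\in\Gamma$. Then, for some $y\in\Gamma$ and $x=(y-\kappa)\sqrt n$,*
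$$|P(s)|\le e^{-2\kappa n}w(x)\qquad\text{whenever }|s-x|\le\kappa\sqrt n.$$

*Proof.* Fix $\mu<a<b<1$, and consider the functions
$$\psi(y)=\int\frac{y-\mu}{(y-\mu)^2+t^2}\,d\omega(t),$$
where $\omega$ is a positive measure on $\mathbb R$ of mass at most one. By vague compactness, they form a compact subset of $C[a,b]$. None of them equals $y$ on $[a,b]$, since each is analytic on $(\mu,\infty)$ and at most $1/(y-\mu)$ there.

The primitives of $\psi(y)-y$ therefore have oscillation on $[a,b]$ bounded below by a positive constant. They are also uniformly Lipschitz. Hence there are a finite set $\Gamma\subset[a,b]$ and $\kappa>0$ such that all of them have oscillation at least $4\kappa$ on $\Gamma$. We decrease $\kappa$ as required by the statement.

The derivative of $\frac1n\log|P(y\sqrt n)|$ is the average of $\operatorname{Re}\frac1{y-\lambda}$ over the rescaled zeros $\lambda$. By the Poisson formula in the half-plane $\operatorname{Re}\lambda<\mu$, it is one of the functions $\psi$. Thus $|P(y\sqrt n)|\le e^{-3\kappa n}w(y\sqrt n)$ for some $y\in\Gamma$.

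The polynomial $P(\mu\sqrt n+z)$ is Hurwitz, so its coefficients have one sign. Consequently $|P(s)|\le|P(y\sqrt n)|$ on the disc $|s-\mu\sqrt n|\le(y-\mu)\sqrt n$, which contains the disc in the statement. Finally, $w(y\sqrt n)\le e^{\kappa n}w(x)$. ∎

The next estimate is the main step. It is uniform in the size of $K$. The integration over kernel vectors in its proof is in the spirit of [9].

**Lemma 4.2.** *Let $1\le m\le\ell/2$ be integers, and let $x\ge0$ satisfy $x^2\le n-7\ell$. Let $K$ be a fixed matrix vanishing outside $S\times S$, where $|S|=m-1$, and let $A$ be standard Gaussian. The Taylor coefficients of $P_K$ at $x$ of orders $0,\dots,\ell-1$ have a joint density bounded by*
$$n^\ell\,e^{C(\ell^2+nm)}\prod_{k=0}^{\ell-1}\frac{n^{k/2}}{w(x)},$$
*where $C$ is an absolute constant.*

*Proof.* **Step 1: the last row.** We may assume that $n\notin S$. Let $E$ be the $(n-1)\times n$ matrix that deletes the last coordinate. Let $\xi(z)=\sum_k\xi_kz^k$ be the vector of signed maximal minors of the pencil $zE+E(x-K-A)$. If $a$ is the last row of $A$, then
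$$\det(x+z-A-K)=((x+z)e_n-a)\cdot\xi(z).$$
Conditioning on the other rows, we see that the density is at most
$$\nu(K)^\ell\;\mathbb E\big[\operatorname{vol}(\xi_0,\dots,\xi_{\ell-1})^{-1}\big].\tag{3}$$

**Step 2: an exact formula.** For any $(j-1)\times j$ pencil $zL+Y$, denote the analogous volume by $v_\ell(L,Y)$, with $v_0=1$. Suppose that a unit vector $q$ spans $\ker Y$ and that $Lq\ne0$. Let $zL'+Y'$ be the compression of the pencil to a map $q^\perp\to(Lq)^\perp$.

In adapted orthonormal bases, the first column of $zL+Y$ is $(z|Lq|,0,\dots,0)^\top$. Hence $\xi_0=\pm\det(YY^\top)^{1/2}q$. Moreover, the component of $\xi(z)$ orthogonal to $q$ is $\pm z|Lq|$ times the vector of minors of $zL'+Y'$. It follows that
$$v_\ell(L,Y)=\det(YY^\top)^{1/2}\,|Lq|^{\ell-1}\,v_{\ell-1}(L',Y').\tag{4}$$

Let $Y$ be a fixed matrix $Y_0$ plus a standard Gaussian matrix. The Kac–Rice formula [2] for the map $q\mapsto Yq$ on the sphere gives, for measurable $F\ge0$ even in $q$,
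$$\mathbb E\,\frac{F(Y,q(Y))}{\det(YY^\top)^{1/2}}=\frac12\int_{\mathbb S^{j-1}}\frac{e^{-|Y_0q|^2/2}}{(2\pi)^{(j-1)/2}}\;\mathbb E[F(Y,q)\mid Yq=0]\,dq,\tag{5}$$
where $q(Y)$ is a unit kernel vector. Under the conditioning, $Y'$ is the compression of $Y_0$ plus a standard Gaussian matrix.

We can thus apply (4) and (5) $\ell$ times. The expectation in (3) equals
$$\mathcal I\prod_{j=n-\ell+1}^n\frac{\sqrt\pi}{2^{(j-1)/2}\,\Gamma(j/2)},\qquad \mathcal I=\mathbb E_Q\Big[e^{-\frac12\sum_iD_i^2}\prod_{i=1}^\ell g_i^{-(\ell-i)}\Big].\tag{6}$$
Here $Q=(q_1,\dots,q_\ell)$ is a uniformly random orthonormal frame. The numbers $g_i$ and $D_i$ are the distances from $Eq_i$ and from $E(x-K)q_i$ to the span of $Eq_1,\dots,Eq_{i-1}$.

By the duplication formula and $\Gamma(\frac{j+1}2)\le\sqrt{j/2}\,\Gamma(\frac j2)$, the factor of index $j=n-k$ in (6) is at most $j/\sqrt{j!}\le n\cdot n^{k/2}/\sqrt{n!}$. It therefore suffices to prove that
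$$\mathcal I\le e^{C(\ell^2+nm)}\,e^{-\ell x^2/2}\,\nu(K)^{-\ell}.\tag{7}$$

**Step 3: two bounds on $\sum_iD_i^2$.** Let $T=S\cup\{n\}$, and let $\Pi$ delete the coordinates in $T$. Almost surely, the span $\mathcal Q$ of $Q$ has the form $\{(Uy,Wy):y\in\mathbb R^\ell\}$, where $U$ is an orthonormal frame in the coordinates outside $T$ and $W\in\mathbb R^{T\times\ell}$. Put
$$\Delta=\operatorname{vol}(\Pi q_1,\dots,\Pi q_\ell)=\det(1+W^\top W)^{-1/2}\le1.$$
Let $g'_i\le1$ be the distance from $\Pi q_i$ to the span of its predecessors. Then $g_i\ge g'_i$ and $\prod_ig'_i=\Delta$, so $\prod_ig_i^{-(\ell-i)}\le\Delta^{-\ell}$.

Since $\Pi K=0$, we have $D_i\ge xg'_i$. The inequality $g^2\ge1+2\log g$ gives our first bound,
$$\sum_iD_i^2\ge x^2(\ell+2\log\Delta).\tag{8}$$

For the second, note that $D_i\ge\operatorname{dist}(EKq_i,E\mathcal Q)$. Let $W_S$ consist of the rows of $W$ indexed by $S$. A vector $v$ supported on $S$ has squared distance $v^\top(1+W_SW_S^\top)^{-1}v$ from $E\mathcal Q$. Hence $\sum_iD_i^2$ is at least the squared Frobenius norm of
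$$\Xi=(1+W_SW_S^\top)^{-1/2}K_{SS}W_S(1+W^\top W)^{-1/2}.$$
Multiplying a matrix $X$ on either side by a symmetric matrix $R\succeq1$ increases $\det(1+X^\top X)$ by a factor at most $(\det R)^2$. Writing $K$ also for $K_{TT}$, we obtain
$$\det(1+W^\top K^\top KW/n)\le\Delta^{-4}\det(1+\Xi^\top\Xi/n)\le\Delta^{-4}e^{\frac1n\sum_iD_i^2}.\tag{9}$$

**Step 4: integration.** Split the coefficient $\frac12$ in (6) as $(\frac12-\frac\ell n)+\frac\ell n$. Use (8) for the first part and (9) for the second. This gives
$$\mathcal I\le e^{\ell^2-\ell x^2/2}\;\mathbb E\big[\Delta^{-x^2-5\ell}\det(1+W^\top K^\top KW/n)^{-\ell}\big].$$

Realize $\mathcal Q$ as the column span of a standard Gaussian matrix with row blocks $G_1$ and $G_2$. We can then take $W=G_2(G_1^\top G_1)^{-1/2}$. This has the matrix $t$ density $\Delta^n/c_n$, where [12, Chapter 4]
$$c_\beta=\int\det(1+W^\top W)^{-\beta/2}\,dW=\pi^{m\ell/2}\prod_{i=0}^{m-1}\frac{\Gamma(\frac{\beta-\ell-i}2)}{\Gamma(\frac{\beta-i}2)}\qquad(\beta>\ell+m-1).$$
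We have $n-x^2-5\ell\ge2\ell$. Also, $\det(1+X+Y)\le\det(1+X)\det(1+Y)$ for positive semidefinite $X,Y$. The last expectation is therefore at most
$$\frac1{c_n}\int\det\big(1+W^\top(1+K^\top K/n)W\big)^{-\ell}dW=\nu(K)^{-\ell}\,\frac{c_{2\ell}}{c_n},$$
by a linear change of variables. Since $m\le\ell/2$, the formula for $c_\beta$ gives $c_{2\ell}/c_n\le(Cn/\ell)^{m\ell/2}\le e^{Cnm}$. This proves (7). ∎

To pass from one $K$ to all of them, we use Warren's theorem in the following form [18, 22]: $k\ge d$ real polynomials of degree at most $D$ in $d$ variables take at most $(8eDk/d)^d$ sign vectors in $\{-,0,+\}^k$.

**Theorem 4.1.** *For every $\mu\in[0,1)$ there is $\gamma=\gamma(\mu)>0$ such that the following holds for large $n$. If $A$ is standard Gaussian, then with probability at least $1-e^{-\gamma n}$,*
$$\alpha(A+K)\ge\mu\sqrt n\quad\text{for every real }K\text{ with at most }\gamma n\text{ nonzero entries}.$$
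*In particular, $\gamma n\le h(A-\mu\sqrt n)\le n/2+O(n/\log n)$ with high probability.*

*Proof.* Take $\kappa$ and $\Gamma$ from Lemma 4.1, and let $d=\lfloor\gamma n\rfloor$, with $\gamma$ to be chosen small. For $|I|=|J|$, put
$$\omega_{IJ}(K)=\frac{n^{-|I|/2}\det K_{IJ}}{\nu(K)},\qquad F_{IJ}(s)=n^{|I|/2}\det(s-A)_{I^cJ^c}.$$
If $K$ has at most $d$ nonzero entries, expansion of the determinant and the Cauchy–Binet formula give
$$P_K=\sum_{|I|=|J|\le d}\pm\,\omega_{IJ}(K)F_{IJ},\qquad\sum_{I,J}\omega_{IJ}(K)^2=1.\tag{10}$$

We first bound all the $P_K$ at once. For $|I|=j\le n/2$ and real $x$,
$$\mathbb E\,F_{IJ}(x)^2=n^j\sum_k\binom{n-|I\cup J|}k(n-j-k)!\,x^{2k}\le n^j(n-j)!\,e^{x^2}\le2^jw(x)^2.$$
Choose $\gamma$ so small that $(d+1)2^d\binom nd^2\le e^{\kappa n}$. Recall that $\|A\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. By (10) and the inequalities of Cauchy–Schwarz and Markov, outside an event of probability $e^{-n/2}+|\Gamma|e^{-\kappa n}$ we have
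$$\|A\|\le3\sqrt n,\qquad|P_K(y\sqrt n)|\le e^{\kappa n}w(y\sqrt n)\quad\text{for all }y\in\Gamma\text{ and all such }K.\tag{11}$$

Next, we construct a deterministic net. On a pattern of dimension $d$, at most $2^d$ minors are not identically zero. Let $\delta=e^{-4n}$. The signs of the polynomials
$$\det K_{IJ}\quad\text{and}\quad n^{-|I|}(\det K_{IJ})^2-t^2\nu(K)^2,\qquad t\in\delta\mathbb Z\cap[0,1],$$
determine each $\omega_{IJ}(K)$ to within $\delta$. There are at most $e^{5n}$ such polynomials, of degree at most $2d$. Choose one $K$ for each sign vector on each pattern. By Warren's theorem, the resulting set $\mathcal K$ has at most $n^{2d}e^{6nd}$ elements.

If $\|A\|\le3\sqrt n$ and $|s|\le\sqrt n$, then $|F_{IJ}(s)|\le(4\sqrt n)^n$. Hence every $K$ has a representative $K'\in\mathcal K$ with
$$|P_K(s)-P_{K'}(s)|\le2^d\delta(4\sqrt n)^n\le e^{-n}\sqrt{n!}\qquad(|s|\le\sqrt n).\tag{12}$$

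Suppose now that (11) holds and that $\alpha(A+K)<\mu\sqrt n$. Apply Lemma 4.1, then (12), then Cauchy's estimates. For some $K'\in\mathcal K$ and one of $|\Gamma|$ points $x$, the Taylor coefficients $a_k$ of $P_{K'}$ at $x$ satisfy
$$|a_k|\le e^{-\kappa n}w(x)(\kappa\sqrt n)^{-k}\qquad(k\ge0).\tag{13}$$

Let $\ell=\lfloor\lambda n\rfloor$ with $0<\lambda\le\kappa/7$, and let $m=2d+1$. If $\gamma<\lambda/4$, Lemma 4.2 applies. For fixed $K'$ and $x$, it bounds the probability of (13) by
$$(2n)^\ell\,\kappa^{-\ell^2/2}\,e^{C(\ell^2+nm)-\kappa n\ell}.$$
Choose $\lambda$ so small that this is at most $\exp(Cnm-\kappa\lambda n^2/2)$ for large $n$. Then choose $\gamma$ so small that the sum over $K'$ and $x$ is at most $\exp(-\kappa\lambda n^2/4)$. This proves the first claim. The upper bound on $h$ is Theorem 3.1. ∎

## 5 Stabilization by random graphs

We now let the positions of the free entries be random, following the two models of [6].

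**Definition 5.1 (Models A and B).** In model A, the graph $\mathcal G^n_{p,q}$ contains each edge with probability $p$ and each loop with probability $q$, all independently. In model B, the graph $\mathcal G^n_{N,M}$ is uniform among graphs with $N$ edges and $M$ loops.

With $O(n)$ edges, these graphs have linearly many isolated nodes. We show that the rest of the graph can stabilize them through the fixed entries of the matrix. The proof linearizes at a gain for which a determinant vanishes identically. We borrow this idea from pole placement by output feedback [19, 21].

**Proposition 5.1.** *Suppose that $G$ contains more than $n/4+1$ node-disjoint paths on three nodes, and let $A$ be generic.*

*(a) If $G$ has a loop, then $Z_G$ rapidly stabilizes $A$.*

*(b) If $G$ has no loop, then $Z_G$ stabilizes $A$ if and only if $\operatorname{tr}A<0$.*

*Proof.* In case (a), fix a node $v$ with a loop and discard the path through it, if any. In both cases we have paths $j_\ell-i_\ell-k_\ell$ for $1\le\ell\le r$, with $r>n/4$. Let $I=\{i_1,\dots,i_r\}$ be the set of centers. Let $O$ consist of all other nodes except $v$, and let $U\subset O$ consist of those on no path. Then $u=|U|\le n-3r\le r-1$.

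**Step 1: a degenerate tuning.** Let $Y$ denote a matrix obtained from $A$ by retuning the $2r$ entries $(j_\ell,i_\ell)$ and $(k_\ell,i_\ell)$, and put $B=Y_{OI}$. For generic $A$, there is a unique $x\in\mathbb R^r$ with $A_{UI}x=0$ and $x_\ell=1$ for $\ell>u$, and no entry of $x$ vanishes. There is then a unique tuning $Y^\circ$ for which $Bx=0$. It is a rational function of $A$.

For $\theta\in\mathbb R^r$, let $C\in\mathbb R^{r\times O}$ have rows $(e_{j_\ell}+\theta_\ell e_{k_\ell})^\top$. Let $H_\ell$ and $Q_\ell$ be the leading $\ell\times\ell$ blocks of $H=CB$ and of $C(Y^2)_{OI}$. Define
$$\varphi_0=0,\qquad\varphi_\ell=\operatorname{tr}(H_\ell^{-1}Q_\ell),\qquad\Phi(s)=\det\begin{pmatrix}s-A_{OO}&B\\C&0\end{pmatrix}.$$
The polynomial $\Phi$ has degree at most $g=|O|-r$, and its coefficient of $s^g$ is $\pm\det H$. It vanishes identically at $Y^\circ$.

The function $\varphi_\ell$ involves only $\theta_1,\dots,\theta_\ell$. It is the logarithmic derivative of $\det(H_\ell+tQ_\ell)$ at $t=0$, and so it is a ratio of affine functions of $\theta_\ell$.

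**Step 2: genericity.** We claim that the following hold at $Y^\circ$, for generic $(A,\theta)$.

1. For $\ell<r$, the matrix $H_\ell$ is invertible and $\partial\varphi_\ell/\partial\theta_\ell\ne0$.
2. The differential of $\Phi$ with respect to the $2r$ retuned entries maps onto the polynomials of degree at most $g$.
3. In case (a), $A_{vI}\operatorname{adj}(H)\,CA_{Ov}\ne0$.

Each property is the nonvanishing of rational functions, so one example of each suffices. Take the first $r-1$ columns of $A_{OI}$ generic, and choose the last so that the rows sum to zero. Then $x=(1,\dots,1)^\top$ and $Y^\circ=A$. The matrices $H_1,\dots,H_{r-1}$ are invertible for $\theta$ near $0$. All entries of $A$ outside $A_{OI}$ are still at our disposal.

For property 1, the first $r-1$ columns of $A_{OO}B$ can be prescribed freely, and $\varphi_\ell$ is an affine function of them. The coefficient of the entry $(k_\ell,\ell)$ is $\theta_\ell\det H_{\ell-1}/\det H_\ell$, which is not constant in $\theta_\ell$.

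For property 2, recall that $x_r=1$, so replacing the last column of $B$ by $Bx$ does not change $\Phi$. Thus $\Phi=L(Bx)$, where the linear map $L$ involves only the first $r-1$ columns of $B$. At $Y^\circ$, we get $d\Phi=L(dB\,x)$. The vector $dB\,x$ ranges over all vectors that vanish on $U$. The first $r-1$ columns of $B$ lie in $\ker L$, and their restrictions to $U$ span $\mathbb R^U$. Hence $d\Phi$ and $L$ have the same range.

Complete these $r-1$ columns to a basis of $\mathbb R^O$ by adding one vector, followed by a basis of $\ker C$. By Cramer's rule, $L(y)$ is a nonzero constant multiple of $e_1^\top\operatorname{adj}(s-A')y'$, where $A'$ and $y'$ are the parts of $A_{OO}$ and $y$ in the last $g+1$ coordinates. If $A'$ is the upper shift matrix, then $e_1^\top\operatorname{adj}(s-A')=(s^g,\dots,s,1)$, and $L$ is onto.

For property 3, the matrix $H$ has rank $r-1$ and $C$ has rank $r$. Thus $\operatorname{adj}(H)C\ne0$, and suitable $A_{vI}$ and $A_{Ov}$ exist.

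**Step 3: the large gains.** Let $Y$ be any tuning for which $H_1,\dots,H_r$ are invertible. Put
$$X=TYT^{-1},\qquad T=1+\sum_\ell\theta_\ell e_{j_\ell}e_{k_\ell}^\top.$$
Changing the entry $(i_\ell,j_\ell)$ of $X$ changes only the free entries $(i_\ell,j_\ell)$ and $(i_\ell,k_\ell)$ of $Y$. Changing $X_{vv}$ changes only $Y_{vv}$.

Apply (F1) successively to the pairs $(i_1,j_1),\dots,(i_r,j_r)$. The pivots are $\det H_\ell/\det H_{\ell-1}\ne0$. The matrix $X^{(\ell)}$ left after $\ell$ reductions is the reduced matrix of Lemma 2.1 for the first $\ell$ pairs. Expanding the corresponding block $Q_\ell$ of $X^2$ gives
$$\operatorname{tr}X^{(\ell)}=\operatorname{tr}A-\varphi_\ell.$$
The $\ell$-th pair of large eigenvalues therefore has real part arbitrarily close to $\frac12(\varphi_\ell-\varphi_{\ell-1})$.

In case (a), we finally remove $v$ by (F2). In both cases, the remaining $g$ eigenvalues are arbitrarily close to the zeros of $\Phi$. Indeed, by the Schur determinant formula, the matrix that is left has characteristic polynomial $\pm\Phi/\det H$.

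**Step 4: choice of the parameters.** Fix a generic $A$ and $\sigma>0$. By property 1, the map $\theta\mapsto(\varphi_1,\dots,\varphi_{r-1},\theta_r)$ at $Y^\circ$ has a real rational inverse, obtained by solving for one variable at a time. We can thus choose a generic $\theta$ for which the differences $\varphi_\ell-\varphi_{\ell-1}$, $\ell<r$, lie in any prescribed open intervals.

Let $f$ be a real monic polynomial of degree $g$. By property 2, for small $\varepsilon\ne0$ of either sign, there are tunings tending to $Y^\circ$ with $\Phi=\varepsilon f$. For these, $\det H=\pm\varepsilon$, and the first $r-1$ differences stay in their intervals.

In case (a), take these differences below $-2\sigma$, and take $f=(s+2\sigma)^g$. Then
$$\varphi_r=\operatorname{tr}A+2\sigma g-A_{vv}+\frac{A_{vI}\operatorname{adj}(H)\,CA_{Ov}}{\det H}.$$
By property 3, this tends to $-\infty$ as $\varepsilon\to0$ from the appropriate side. Step 3 then yields $K\in Z_G$ with $\alpha(A+K)<-\sigma$.

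In case (b), the trace cannot be changed, so $\operatorname{tr}A<0$ is necessary. If it holds, take the differences in $(-\sigma,0)$ and take $f=(s+\sigma)^g$. Then $\varphi_r-\varphi_{r-1}\le\operatorname{tr}A+n\sigma$, which is negative for small $\sigma$. Step 3 yields a Hurwitz matrix. ∎

**Lemma 5.1.** *If $p\ge9/n$ in model A, or $N\ge5n$ in model B, the hypothesis of Proposition 5.1 holds with high probability.*

*Proof.* In model A, repeatedly pick an unused node and expose its edges to the $k$ other unused nodes. If it has at least two such neighbors, remove it with two of them as a path. Otherwise, discard it.

Each value of $k$ occurs at most once, and the edges exposed at each step are fresh. The number of discarded nodes is therefore dominated by a sum of independent Bernoulli variables, with mean at most
$$\sum_{k\ge0}\big((1-p)^k+kp(1-p)^{k-1}\big)=\frac2p\le\frac{2n}9.$$
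With high probability we obtain at least $(\frac7{27}-o(1))n>\frac n4+1$ paths. The claim for model B follows by monotonicity, since model A with $p=9/n$ has fewer than $5n$ edges with high probability. ∎

We now collect our results for May's model, in which each node has self-damping $\mu\sqrt n$.

**Theorem 5.1.** *Fix $\mu\in[0,1)$, and let $\gamma=\gamma(\mu)$ be as in Theorem 4.1. Let $A$ be standard Gaussian and independent of the random graph $G$. Up to $o(1)$, the probability that $Z_G$ stabilizes $A-\mu\sqrt n$ is given by:*

| Model | Regime | $\mu=0$ | $0<\mu<1$ |
|---|---|---|---|
| A | $np+q\le\gamma/2$ | $0$ | $0$ |
| A | $np\ge9$ | $1-\frac12(1-q)^n$ | $1$ |
| B | $2N+M\le\gamma n$ | $0$ | $0$ |
| B | $N\ge5n,\ M=0$ | $\frac12$ | $1$ |
| B | $N\ge5n,\ M\ge1$ | $1$ | $1$ |

*More generally, let $A$ have any density on $\mathbb R^{n\times n}$ and be independent of $G=\mathcal G^n_{N,M}$. The probability that $Z_G$ rapidly stabilizes $A$ is $0$ if $2N+M<n/2$ or $M=0$. It is $1-o(1)$ if $N\ge5n$ and $M\ge1$.*

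*Proof.* In the first and third rows, $\dim Z_G\le\gamma n$ with high probability, and Theorem 4.1 applies.

In the other rows, we use Lemma 5.1 and Proposition 5.1. Outside an event of probability $o(1)$, stabilization fails exactly when $G$ has no loop and the trace is nonnegative. The trace is Gaussian with mean $-\mu n^{3/2}$ and variance $n$, which gives the stated values.

The claims on rapid stabilization follow from Propositions 3.2 and 5.1, Lemma 5.1, and the fact that a pattern without loops preserves the trace. ∎

## 6 Summary and outlook

Structural stability asks a pattern to stabilize the worst matrix, and we have asked what is needed for a typical one. For a generic matrix and arbitrary decay rates, the answer is half an entry per state, up to lower-order terms. For a Gaussian matrix, linearly many entries are needed with high probability even for mere stability. If one loop is available, placing the entries at random costs only a constant factor. The logarithm in the threshold of [6], which comes from isolated nodes, disappears once the fixed entries are generic.

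We have not determined the leading constant of $h(A)$ for Gaussian $A$; our bounds place it between a positive constant and $\frac12$. Nor have we shown that the transition in Theorem 5.1 occurs at a single value of $N/n$. Finally, our constructions use gains on widely separated scales, and the cost of stabilization with gains of polynomial size remains open.
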